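# Optimal Consistency for Deterministic Online Square Packing with Frequency Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In online square packing, squares arrive one by one and must be placed irrevocably into as few unit bins as possible. We consider deterministic algorithms that receive a possibly wrong prediction of how many squares fall in each of finitely many fixed size intervals. The best previous algorithm of this kind, due to Durocher, Kamali and Zamani Nezhad, has consistency about 1.78 and robustness at most 5.89. We show that the best attainable consistency is exactly 8/5: we give an algorithm with consistency 8/5 and robustness at most 32, and a matching lower bound on consistency for every choice of intervals. If the prediction contains one more integer, the rounded total area of the tiny squares, a variant has consistency 1.65 and robustness at most 5.7, improving both earlier bounds at once.

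## 1 Introduction

An instance of square packing is a sequence σ of n squares, called items, whose side lengths, or sizes, lie in (0, 1]. The items must be placed into unit square bins, parallel to the axes and with disjoint interiors. An online algorithm fixes the bin and position of each item before it sees the next. It is c-competitive if it always uses at most c·Opt(σ) + O(1) bins, where Opt(σ) is the offline optimum. Without information about the input, the best deterministic ratio lies between 1.75 [4] and 2.0885 [6].

Kamali and López-Ortiz [11] reached ratio 1.84 using O(log n) bits of trusted advice. When the information is a prediction that may be wrong, an algorithm is judged by two numbers [12]. Its *consistency* is its ratio under correct predictions, and its *robustness* is its ratio under arbitrary ones. Predicted item frequencies were used for one-dimensional bin packing in [1]. Durocher, Kamali and Zamani Nezhad [5] applied them to squares. Their algorithm Rap has consistency $1.77\bar9$ and robustness at most 100/17 ≈ 5.88. We know of no later improvement, and of no earlier lower bound on consistency for this problem.

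### 1.1 Contribution

A *frequency prediction* gives the number of items in each of finitely many size intervals, fixed in advance. It takes O(log n) bits. We present a deterministic algorithm, Match-or-Reserve (Mor), and prove the following.

- With a frequency prediction alone, Mor has consistency 8/5 and robustness at most 32 (Theorems 8 and 10).
- No deterministic algorithm with a frequency prediction has consistency below 8/5 (Theorem 9).
- If the total area of the tiny items, rounded up to an integer, is also predicted, another setting of Mor has consistency 33/20 and robustness at most 5.7 (Theorems 7 and 10). The lower bound also holds with this extra information.

Mor uses a large constant number of intervals, whereas Rap uses five. Only the second setting improves on the robustness bound of Rap.

Placeholders and L-shaped tilings come from [5, 11]. They do not suffice here. An optimal bin may hold one item of size x > 1/2 and three of size almost 1 − x, and counts cannot certify that these fit together. We combine such items by comparing their actual sizes, as is done in one dimension in [3, 10]. The difficulty is that a large item kept available for this purpose cannot be surrounded by small items. The main new ingredient is a matching procedure that saves enough bins while tying up only a limited share of the large items (Lemma 5).

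## 2 Match or Reserve (MOR) Algorithm

Mor has a parameter ρ ∈ {8/5, 33/20}. Let H be a sufficiently large multiple of 120, and let δ = H⁻³. Terms O(1) may depend on H, while O(1/H) hides an absolute constant. We write x₊ = max{x, 0}. For now, the prediction includes the rounded area of the tiny items. Theorem 8 removes this assumption for ρ = 8/5.

**Item Classification.** An item is *large* if its size exceeds 1/2, *medium* if its size is in (1/3, 1/2], and *small* otherwise. Small items of size at most H⁻² are *tiny*. The *class* of any other item is its size rounded up to a multiple of δ. A *placeholder* for class y is a reserved square of side y.

Tiny items are packed into containers of side 1/H by the algorithm of Lemma 1 below. The containers form one more small class, whose count is bounded using the predicted area. Under a correct prediction, all but O(1) placeholders are covered to a fraction 1 − O(1/H).

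A *block* of side x is the part [0, x]² of a bin. The rest of the bin is its *frame*, of *width* 1 − x. To *fill* a frame with class y, we lay a grid of side y from the top right corner and reserve all its cells inside the frame. A *dedicated* bin holds ⌊1/y⌋² placeholders of class y. Each region is filled completely and with a single class, which creates only O(1) surplus placeholders.

**Preprocessing.** Let L and M be the predicted numbers of large and medium items, and let z₀ and c₀ be sufficiently large constants. Mor tries the integers z ≥ max{z₀, L, (L+M)/4} in increasing order as guesses for Opt. It builds a plan for each guess and keeps the first successful one. Put

$$G=\lfloor (4L+M-4\rho z)/3\rfloor_+ .$$

If G bins each hold a large item and three medium items, all large and medium items fit into L + (M−3G)/4 + O(1) ≤ ρz + O(1) bins.

Let θ be a multiple of δ in [1/3, 1/2), and put h = θ + δ. Medium items of class h and large items of class 1 − θ are *critical*. Medium and large items of lower classes are *undersized*, and those of higher classes are *oversized*. The undersized, critical and oversized counts are M⁻, M⁰, M⁺ and L⁻, L⁰, L⁺. If some θ satisfies

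$$L^-+\lceil M^-/3\rceil<G, \tag{1}$$

Mor builds the flexible plan for that θ. Otherwise it builds the fixed plan.

*The fixed plan.* Let γ = 0.796.

1. Sort the medium placeholders increasingly and split them into triples. For 1 ≤ i < G, put the i-th triple and the (G−i)-th smallest large placeholder into a *mixed* bin. They fit: if h is the largest class in the triple, then M⁻ < 3i, so the failure of (1) gives L⁻ ≥ G − i.
2. Make a block, in its own bin, from each remaining large placeholder and from each group of four remaining medium placeholders of one class.
3. Process the classes y ∈ (1/4, 1/3]. While possible, add five placeholders in an L-shape to a lone large placeholder of side x ≤ 2/3. This gives a *composite* block of side max{x+y, 3y}. The remaining placeholders go into dedicated bins, where they form blocks of side 3y.
4. Process the classes y ≤ 1/4 in decreasing order. Use unfilled frames of blocks of side at most min{γ, 1−y}. If y ≤ 1 − γ, also use the pockets defined next. Open dedicated bins only when these regions run out.

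Pockets are used only if ρ = 8/5. Consider a composite block of side greater than γ with x² + 5y² < γ². Then x < 0.57 and y < 0.28. Moreover, 3y < γ or x + y < γ, since otherwise x² + 5y² ≥ (γ−y)² + 5y² ≥ γ². Move the L-shape to the top right corner of the bin. This leaves four disjoint free squares of side 1 − γ, called *pockets*. In the first case two lie at each end of the L-shape, and in the second they lie between it and the large placeholder. The four pockets form one region. Filling them with any class of size at most 1 − γ covers at least a quarter of each, so an area of at least (1−γ)² > 0.04.

The fixed plan is successful if it has at most ρz + c₀ bins.

*The flexible plan.* Put w = 1 − 2h ∈ [0, 1/3), and

$$a=G-L^--\lceil M^-/3\rceil,\qquad \beta=4(z-L)-M^++3L^-,\qquad u=3L^0-M^0+\beta,$$

$$Q=3a+\beta,\qquad N=4a+\beta,\qquad W=\lceil 2a+u/3+N/9\rceil,\qquad R_0=M^0-3a-4Q .$$

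The guess is discarded if β < 0 or u < 0. Otherwise the plan has the following bins.

1. W + Q *spare* bins.
2. L⁻ bins, each for an undersized large item and three critical medium items, and ⌈M⁻/3⌉ bins, each for three undersized medium items and a critical large item.
3. s = L⁰ − W − ⌈M⁻/3⌉ bins, each with a block for a critical large item.
4. r = ⌈(R₀ − 3L⁻)/4⌉ bins, each with a block for four critical medium items.
5. One bin per oversized large item, and one per four oversized medium items.

We show in Section 3 that s ≥ 0 and R₀ ≥ 3L⁻. In total there are L + (M−3G)/4 + O(1) = ρz + O(1) bins.

Bins of the first two kinds share a layout. The first three medium items go to the top left corner, to the bottom right corner, and against the right wall with the bottom edge at height h. The bottom left corner takes a large item or a fourth medium item. A large and a medium item are *compatible* if their sizes sum to at most 1, and compatible items do not overlap in this layout. The layout leaves free the *gap*

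$$[h,1]\times[2h,1]\ \cup\ [h,1-h]\times[1-\theta,1].$$

The frames of the third kind, of width θ, are the *major* regions. The gaps and the frames of the fourth kind, of width w, are the *minor* regions. A small class y may use minor regions only if y ≤ w and w ≥ 1/5.

- If ρ = 8/5, the small classes take regions in decreasing order of size, using all major regions first.
- If ρ = 33/20, regions are handed out online as needed. A class that may use minor regions takes one after every two major regions. Minor regions are handed out starting with the spare bins, in a fixed order of these bins.

The flexible plan is successful if its regions suffice for the predicted small items.

**Online Packing.** Items beyond the predicted count of their class go into new dedicated bins. In a flexible plan, the other critical items are first offered to the procedure Match below. All remaining items, including those that Match rejects, go to their reserved places, filling one region or bin at a time.

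If no reserved place is left, rejected large items go alone into *fresh* bins, and rejected medium items go four to a fresh bin. A fresh bin is the next spare bin in the fixed order, or a new bin if the spare bins are exhausted.

A bin of Match is *pure* if it has no large item. A pure bin is *open* if it has at most three medium items. Its *leader* is the largest of its first three medium items. *Phase 1* lasts until N bins of Match hold medium items or Match uses W + Q bins. The bins holding medium items at that moment are the *core* bins. Let F be the number of large items accepted so far, and let μ_c be the number of medium items that share a core bin with a large item. Put

$$\kappa=\min\{W-F,\ \lceil a-\mu_c/3\rceil_+\}.$$

For a large item, Match applies the first applicable rule.

1. If F = W, reject it.
2. If it is compatible with the leader of an open bin, it *joins* such a bin. Prefer more medium items, and then a larger leader.
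3. In Phase 1, put it into a fresh bin.
4. Reject it.

For a medium item, Match applies the first applicable rule.

1. Put it with a compatible accepted large item that has fewer than three medium items.
2. In Phase 1, put it into a fresh bin.
3. If some pure bin has at most two medium items, put it into a pure bin with the fewest.
4. If more than κ bins are open, put it into the open bin with the largest leader.
5. Reject it.

## 3 Consistency Analysis

**Overview.** Throughout this section the prediction is correct. We show that every guess z ≥ max{z₀, Opt} gives a successful plan (Lemmas 4 and 6). We also bound the extra cost of Match when a smaller guess succeeds (Lemma 5). We start with two known tools and some estimates for filled regions.

**Lemma 1** [7]. *Squares of size at most 1/H can be packed online so that all but at most H bins have occupied area at least (H−1)/(H+1).*

**Lemma 2** [8]. *Let φ ≥ 0 be a function of size such that Σφ(yᵢ) ≤ k whenever Σyᵢ ≤ 1. Then Σφ(yᵢ)² ≤ k² for the items of any bin.*

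The choice φ(y) = ⌈(k+1)y⌉ − 1 gives the *k-grid bound*: if an item larger than j/(k+1) counts j², then the counts in a bin sum to at most k².

We also use k = 4 with φ equal to 0 up to 1/4, to 1 on (1/4, 3/8], and to 2 above 3/8. This is valid because a row holds at most three items larger than 1/4, and if it holds three, at most one exceeds 3/8. It shows that every bin satisfies

$$\#\{\text{items in }(1/4,3/8]\}+4\cdot\#\{\text{items above }3/8\}\le16. \tag{2}$$

The *load* of a square is its area, plus 1/100 if its size exceeds 1/6.

**Lemma 3.** *Fill a frame of width v < 1/2 with a small class y ≤ v, and let α be the area of the placeholders.*

- *(a) If y ≤ 1/4, then (1−v)² + α ≥ 0.64.*
- *(b) If v ≥ 0.204, then α ≥ 0.1768.*
- *(c) If v ≥ 1/3, then the load is at least 0.34.*
- *(d) If v ≥ 2/5 and y ≤ 1/5, then α ≥ 3/8.*
- *(e) If v ≤ 1/3, then α ≥ 20v²/9.*

*Moreover, (f) a gap can be filled with any class y ≤ w to a load of at least w².*

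*Proof.* Put k = ⌊1/y⌋ and i = ⌊v/y⌋, so that α = i(2k−i)y² and y > 1/(k+1). From v < (i+1)y ≤ 1 we get

$$(1-v)^2+\alpha\ \ge\ (1-y)^2+2iy\big((k+1)y-1\big)\ \ge\ (1-y)^2. \tag{3}$$

(a) For y ≤ 1/5 this follows from (3). For k = 4, the middle expression is at least 1 − 4y + 11y² ≥ 0.64.

(b) If i = 1, then y > 0.102 and k ≤ 9, so α ≥ min{17·0.102², 15/81}. If i ≥ 2, then 0.136 < iy < 1/2 and α ≥ 2iy(1−iy) > 0.23.

(c) It suffices to take v = 1/3. For k = 3, 4, 5 the load is at least 0.3625, 0.35, 0.34, respectively. For k = 6, 7, 8 the area is at least 20/49, 24/64, 28/81. For k ≥ 9, (3) gives α ≥ 28/81.

(d) Take v = 2/5. For k = 5, 6, 7 the area is at least 16/36, 20/49, 24/64. For k ≥ 8, (3) gives α > 0.4.

(e) Here k ≥ 3i. If i ≥ 2, then α ≥ 5(iy)² ≥ 20v²/9. If i = 1 and k ≥ 5, then α ≥ 9v²/4. If k ≤ 4, then α ≥ 1/4 ≥ 9v²/4.

(f) The gap contains a strip of height w and length 1 − h ≥ max{2w, 1/2}. If j = ⌊w/y⌋ ≥ 3, the strip holds area at least 2j²y² ≥ 9w²/8. It holds ten placeholders if w/3 < y ≤ 2w/5, and eight if 2w/5 < y ≤ w/2. Both suffice.

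Now let y > w/2. If y ≤ 1/6, three placeholders fit along the top of the strip and a fourth below the leftmost one. Otherwise the strip holds three if y ≤ 2w/3, and two if y > 2w/3. The loads are then at least 3w²/4 + 0.03 and 8w²/9 + 0.02, which exceed w² because w < 1/3. □

**Case I: The plan is fixed.**

**Lemma 4.** *If z ≥ max{z₀, Opt} gives a fixed plan, that plan is successful.*

*Proof.* Fix a reference packing into z bins, some possibly empty. Let z′ of them hold a large item and three medium items. A bin holds at most four items larger than 1/3, so 4L + M ≤ 6z + z′. Hence G ≤ z′/5.

If the plan has no dedicated bin, it has at most ρz + O(1) bins by the choice of G. Otherwise, let y be the smallest class with a dedicated bin. In a reference bin, let ℓ and m count the large and medium items, and let t count the items in (1/4, 1/3]. The 3-grid bound gives t + m + 4ℓ ≤ 9.

*Suppose y > 1/4.* Give weight 1 to items in (1/4, 1/3] and 9/4 to medium items. Give a large item weight 4 if its size is at most 2/3, and 9 otherwise. Every planned bin has weight at least 9. An item larger than 2/3 shares no bin with a medium item, so a reference bin has weight at most 9 + 5. The plan thus has at most 14z/9 + O(1) bins.

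*Suppose 0.204 < y ≤ 1/4.* Every block of side at most 1 − y has at least seven placeholders of a class in [y, 1/4] in its frame. Call a medium item *light* if its class is at most (1−y)/2, and *heavy* otherwise. Heavy items are larger than 3/8. Let τ = 16/9 if Step 3 opens a dedicated bin, and τ = 7/5 otherwise. Use these weights, with weight 0 for all other items.

| class in [y, 1/4] | (1/4, 1/3] | light | heavy | (1/2, 2/3] | (2/3, 3/4] | (3/4, 1] |
|---|---|---|---|---|---|---|
| 1 | τ | 9/4 | 4 | 16 − 5τ | 9 | 16 |

If τ = 16/9, Step 3 leaves no lone large placeholder of side at most 2/3. So, for either value of τ, every planned bin has weight at least 16, except for mixed bins, which have weight more than 13.8. We show that a reference bin has weight at most 25.6, and at most 25 if (ℓ, m) = (1, 3). Since 2.2G ≤ 0.6z′, the plan then has at most 8z/5 + O(1) bins.

Let the bin hold m₁ light items, m₂ heavy items and ν small items of positive weight. Then

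$$\nu+m_1+\tfrac94m_2+4\ell\le16,\qquad t+m_1+4m_2+4\ell\le16,\qquad \nu+4m+9\ell\le25. \tag{4}$$

The second inequality follows from (2), and the third is the 5-grid bound. For the first, apply Lemma 2 with k = 4. Let φ be 2 on large items, 3/2 on heavy items, 1 on the other items of positive weight, and 0 elsewhere. Among items of positive weight, a row holds at most four. A row with a large or heavy item holds at most three, because (1−y)/2 + 3y − 4δ > 1. A row with both holds no third item. So φ is valid.

If ℓ = 0, the weight is at most 16 + (7/9)t + (5/4)m₁ + (7/4)m₂.

- For m₂ ≥ 3, the second inequality of (4) bounds this by 24.9.
- For m₂ ≤ 2 and (m₁, m₂) ≠ (2, 2), the bound t ≤ 9 − m gives at most 23 + (17m₁ + 35m₂)/36 < 25.5.
- For m₁ = m₂ = 2, we have ν ≤ 9 and t ≤ 5, so the weight is at most 9 + 35/9 + 12.5 < 25.4.

If the bin has an item larger than 2/3, then m = 0 and ν ≤ 7. Also t = 0 if that item exceeds 3/4. The weight is at most 23.

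If the bin has a large item of size at most 2/3, then t ≤ 5 − m, so the weight is at most 9 + ν + 0.4t + (9/4)m₁ + 4m₂.

- For m ≤ 2 and m₂ ≤ 1, this is at most 23 + 0.85m₁ + 1.35m₂ ≤ 25.2.
- For m = m₂ = 2, we have ν ≤ 7 and t ≤ 3, giving at most 25.2.
- For m = 3, we have ν ≤ 4 and t ≤ 2, with t = 0 if m₂ = 3. The weight is at most 25.

*Suppose y ≤ 0.204.* All pockets are filled, and so are the frames of all blocks of side at most γ. A dedicated bin of a class at most 1/4 has placeholder area at least 0.64. By Lemma 3(a) and (b), every planned bin therefore has placeholder area at least γ², with two possible exceptions.

A mixed bin has area at least 7/12 > γ² − 0.051. A composite block of side greater than γ has area at least

$$\min\{1/4+5\gamma^2/9,\ (\gamma-1/4)^2+5/16\}>\gamma^2-0.032 .$$

If ρ = 8/5, the pockets make up this second deficit. The total placeholder area is at most (1 + O(1/H))z + O(1). Up to these error terms, the plan has at most (1 + 0.051/5)z/γ² < 1.595z bins if ρ = 8/5. If ρ = 33/20, it has at most (1 + 0.051/5 + 0.032)z/γ² < 1.645z bins. □

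**Case II: The plan is flexible.** We first record some identities and bounds that hold for every guess that is not discarded. Put

$$e_0=\frac az,\quad e_1=\frac{z-L}z,\quad e_2=\frac{4z-L-M}{3z},\quad e_3=\frac{L^-}z,\quad e_4=\frac{M^-}{3z}.$$

These numbers are nonnegative and sum to (7−4ρ)/3 + O(1/z). The constant (7−4ρ)/3 is 1/5 or 2/15. Substituting in the definitions gives

$$\beta=(4e_1+3e_3)z-M^+,\qquad u=3(e_2+e_4)z-3L^+, \tag{5}$$

$$s\ge Sz-O(1),\quad\text{where } S=1-\tfrac{22}9e_0-\tfrac{13}9e_1-e_2-\tfrac43e_3-2e_4. \tag{6}$$

In particular, s ≥ 0.51z. Since 15a ≤ 20L + 5M − 32z − 15L⁻ − 5M⁻, we also have

$$4r\ \ge\ R_0-3L^-\ \ge\ 12(e_2+e_4)z+3M^+\ \ge\ 0. \tag{7}$$

Consider offline assignments of critical medium items to compatible critical large items, at most three to each. Let b be the least number of critical medium items left unassigned.

**Lemma 5.** *Suppose Match ends with q pure bins and has rejected R medium items. Then its excess E = q − Q + (R−R₀)₊/4 satisfies*

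$$E\le\min\{a,\ (b-\beta)_+/3\}+1 .$$

*Proof.* All items in this proof are critical. Since R₀ ≥ 0, we have M⁰ ≥ 3N, so Phase 1 ends. Let g be the number of core bins with a large item. Match takes no fresh bin after Phase 1, so from then on

$$q+g\le N,\qquad q+F\le W+Q,\qquad q\ge\min\{N-g,\ Q\}. \tag{8}$$

After Phase 1, at least κ bins are always open. Before any bin gets a fourth medium item, this follows from (8), since κ ≤ a, and κ > 0 implies g ≤ μ_c < 3a. Afterwards every open bin has three items, so a join reduces a positive κ by one. A fourth item is added only when more than κ bins are open.

Let μ be the final number of medium items that Match puts with large items, and let k be the final number of open bins. If R ≤ R₀, then E = q − Q ≤ a. If R > R₀, then M⁰ = μ + R + 4q − k, so

$$E=(3a-\mu+k)/4. \tag{9}$$

In this case k ≤ a, so again E ≤ a. For the other bound we distinguish three outcomes.

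*Outcome 1: F = W.* A best offline assignment leaves u′ = u + b − β places unused. Thus, for any j large items, at least 3j − u′ medium items are compatible with one or more of them.

Among the accepted large items, let f end with three medium items, and call the others *unfilled*. Let v unfilled items have taken a fresh bin. The remaining unfilled items joined a bin. Let j₁ of these end with one medium item and j₂ with two. We claim that

$$j_1+2j_2+3f\le\mu,\qquad 3v+j_1+j_2\le\mu+u',\qquad 3v+4j_1+j_2\le\mu+u'+N. \tag{10}$$

The first inequality is immediate.

For the second, let U consist of the medium items that are rejected, or lie in a pure bin at the end of Phase 1 or later. Let Z be the set of unfilled items that were accepted in Phase 1 and are incompatible with all of U.

Take an unfilled item X ∉ Z accepted in Phase 1, and a compatible p ∈ U. By the first rule for medium items, p arrived before X. So p was alone in a pure bin when X arrived, and X joined a medium item at least as large as p. That item is incompatible with all of Z. This also shows |Z| ≥ v. An unfilled item accepted after Phase 1 joins a member of U.

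Hence each unfilled item outside Z holds a medium item incompatible with all of Z. On the other hand, every medium item compatible with a member of Z lies outside U, so it is counted in μ. Therefore

$$\mu\ge(3|Z|-u')+(v+j_1+j_2-|Z|)\ge3v+j_1+j_2-u'.$$

The third inequality is trivial if v + j₁ = 0. Otherwise, let X be the smallest of these v + j₁ items. When X arrived, no medium item had been rejected, and every pure bin had at most two items. No pure bin had two items compatible with X, since X would have preferred such a bin. Every later medium item compatible with X is counted in μ. Thus 3(v + j₁) − u′ ≤ μ + q. Since q ≤ N − j₁ − j₂, the claim follows.

Adding the inequalities (10) with multipliers 1/3, 2/9 and 1/9 gives W ≤ 2μ/3 + u′/3 + N/9. By the choice of W, we get μ ≥ 3a − (b−β)/2.

By (8), q ≤ Q. If R > R₀, then at the last rejection of a medium item at most W − F bins were open, with F taken at that time. Each large item accepted later joined one of them. So k = 0, and (9) gives E ≤ (b−β)/8.

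*Outcome 2: F < W and k = 0.* Then κ = 0, so μ ≥ μ_c ≥ 3a and g ≥ a. By (8) and (9), E ≤ 0.

*Outcome 3: F < W and k > 0.* Let t be the smallest size of a leader of a final pure bin. Fourth items go to the largest leader, so t is attained by a bin B that stays open.

Every large item outside the core bins is incompatible with size t. An accepted one had no medium item during Phase 1, so it is incompatible with the first item of B, whichever of the two arrived first. A rejected one arrived after Phase 1 and could not join B. It follows that

$$\#\{\text{medium items of size at least }t\}\le3g+b. \tag{11}$$

Each pure bin contains such an item, so q ≤ 3g + b. With q + g ≤ N, this gives q − Q ≤ (b−β)/4. This settles the case R ≤ R₀.

Let R > R₀, and let T be the time of the last rejection of a medium item. Suppose j large items are accepted after T, and put d = 3a − μ_c(T) − 3j. Let k′ be the number of final pure bins that were open at time T. Then 1 ≤ k ≤ k′ ≤ ⌈d/3⌉, so d ≥ 1. Also μ ≥ 3a − d, so (9) gives E ≤ d/3 + 1.

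Let g₁ core bins hold a large item and fewer than three medium items at time T, and put g₃ = g − g₁. Then g₁ + 3g₃ ≤ 3a − d.

Suppose none of these g₁ large items is compatible with size t. Then (11) holds with g₃ in place of g, and (8) gives

$$b-\beta\ \ge\ q-3g_3-\beta\ \ge\ \min\{4a-g_1-4g_3,\ 3a-3g_3\}\ \ge\ d,$$

as required.

Otherwise, one of them is compatible with size t. It arrived before any medium item reached rule 4, because later large items are accepted only into bins with three medium items. So every medium item handled by rule 4 or 5 up to time T is larger than t. These include the R rejected items and q − k′ fourth items, none of which is a leader. By (11), 2q − k′ + R ≤ 3g + b. Since g + k′ ≤ 3a,

$$4q+R\le2(q+g)+(g+k')+b\le2N+3a+b\le4Q+b-\beta .$$

Hence E ≤ (b−β)/4. □

**Lemma 6.** *If z ≥ max{z₀, Opt} gives a flexible plan, the guess is not discarded and the plan is successful.*

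*Proof.* In a compatible pair, either both items are critical or one is undersized. So an optimal packing puts at most M⁰ − b + M⁻ + 3L⁻ medium items with large items. The others are packed at most four to a bin. Thus, for every guess z,

$$b-\beta\le4(\mathrm{Opt}-z). \tag{12}$$

For z ≥ Opt, this gives β ≥ b ≥ 0 and u ≥ 3L⁰ − M⁰ + b ≥ 0.

Fix a reference packing into z bins. We omit errors O(z/H) + O(1), since each comparison between demand and supply below has slack at least z/1000. Apart from undersized items, large items exceed 1 − h and medium items exceed h − δ. The large and medium items therefore have area at least (1−A)z, where

$$A=w(1-w)+w(e_1+e_3)+\tfrac34(1-w)^2(e_2+e_4)-e_4/3. \tag{13}$$

Here we used (1−h)² − 1/4 ≤ w. By the 5-grid bound, at most 25z − 9L − 4M small items exceed 1/6. So the small placeholders have area at most Az and load at most Λz, where

$$\Lambda=A+(4+5e_1+12e_2)/100 .$$

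For fixed w, all the inequalities we need are affine in (e₀, …, e₄). It suffices to check them at the five vertices, where only one eᵢ is nonzero. The values are listed in the Appendix.

*Let ρ = 8/5.* We first show that the classes barred from minor regions need fewer than Sz major regions.

(i) Let w < 1/5, so that θ ≥ 2/5. By the 4-grid bound, at most 16z − 4L − 4M + 3M⁻ = (12e₂ + 9e₄)z small items exceed 1/5. Add 0.015 to the area of each. Every filled major region then has modified area at least 3/8. For y ≤ 1/5 this is Lemma 3(d). Otherwise the region has seven placeholders larger than 1/5, or five larger than 1/4. So all small classes together need at most D₁z regions, where

$$D_1=\tfrac83\big(A+0.015(12e_2+9e_4)\big).$$

This expression increases with w on [0, 1/5].

(ii) Let 1/5 ≤ w < 1/4. Apart from undersized items, large items exceed 3/5 and medium items exceed 3/8. Consider a reference bin with ℓ large and m medium items, of which ℓ⁻ and m⁻ are undersized. Let it have ν items in (1/5, 1/3], of which t exceed 1/4, and put d = 4 − ℓ − m. Then

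$$t\le4d+3m^-,\qquad \nu\le3+9(1-\ell)+6\ell^-+2d .$$

The first bound follows from (2). The second follows from the 4-grid bound, except that we must exclude ν = 4 when the bin has three medium items and an item larger than 3/5.

In that situation, consider the points (i/5, j/5) with 1 ≤ i, j ≤ 4. The interior of the large item contains a 3×3 subgrid, which leaves one row and one column. Each of the other seven items contains exactly one of these seven points in its interior. So the row and the column each meet four distinct items, and one of them meets two medium items. This is impossible, as 2/3 + 2/5 > 1.

The barred items of the bin need at most t/5 + (ν−t)/7 major regions. Summing over the bins gives at most D₂z, where

$$D_2=(3+9e_1+10.8e_2+6e_3+3.6e_4)/7 .$$

(iii) Let w ≥ 1/4. Only items larger than 1/4 are barred, and the 3-grid bound allows at most 9z − 4L − M such small items. They need at most D₃z regions, where D₃ = (2 + 3e₁ + 3e₂)/5.

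Table 1 shows that D₁, D₂, D₃ < S. The barred classes are served first, so a placeholder can be left over only if all regions are filled.

Let p be the number of gaps, so that s + p + r = ρz − L⁺ − M⁺/4. By (5), L⁺ ≤ (e₂+e₄)z. Together with (7), this gives

$$s+p+\tfrac{20}9r\ge\big(\rho+\tfrac83(e_2+e_4)\big)z .$$

By Lemma 3(c), (e), (f) and (6), filling all regions takes a load of at least Cz, where

$$C=0.34S+w^2\big(\tfrac85+\tfrac83(e_2+e_4)-S\big).$$

Table 1 shows that C > Λ, so nothing is left over.

*Let ρ = 33/20.* For w < 1/5, part (i) applies. Indeed, raising e₀ until the eᵢ sum to 1/5 lowers S and leaves D₁ unchanged.

Let w ≥ 1/5, and put λ = 0.26 + 0.4w. Every class uses up a load of at least λ per major region:

- If y ≤ w, two major regions and one minor region hold at least 0.68 + w² ≥ 2λ.
- If w < y ≤ 1/4, a major region holds at least 7w² + 0.07 ≥ λ.
- Otherwise, a major region holds at least 5·max{w, 1/4}² + 0.05 ≥ λ.

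Table 2 shows that λS > Λ, so the major regions suffice. By (5), p + r ≥ ρz − L − M⁺/4 ≥ 0.55z. At most s/2 ≤ z/2 minor regions are needed, so these suffice too. □

**Wrapping up.**

**Theorem 7.** *Given the class counts and the rounded area of the tiny items, Mor has consistency at most ρ, for ρ ∈ {8/5, 33/20}.*

*Proof.* By Lemmas 4 and 6, the chosen guess satisfies z ≤ max{z₀, Opt}. The plan has at most ρz + O(1) bins, and a fixed plan needs no others.

A flexible plan has places for L⁰ − W rejected large items and for at least R₀ rejected medium items. Match uses F + q fresh bins. The rejected items use at most W − F + ⌈(R−R₀)₊/4⌉ more. There are W + Q spare bins, so at most E₊ + 1 bins are added to the plan. By Lemma 5 and (12), the total cost is at most

$$\rho z+\tfrac43(\mathrm{Opt}-z)_++O(1)\le\rho\cdot\mathrm{Opt}+O(1).\qquad\square$$

**Theorem 8.** *With a frequency prediction alone, a modification of Mor has consistency at most 8/5.*

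*Proof.* Call items of size at most H⁻⁴ *dust*. Split (H⁻⁴, H⁻²] into intervals of length H⁻⁵. Their counts bound the area of the other tiny items from above within a factor 1 + 1/H, which is all that the analysis needs. Run Mor with ρ = 8/5 on the items other than dust.

All placeholders and regions can be aligned with the grid of side δ. A cell of this grid is *free* if it is not covered by a placeholder and, in a flexible plan, lies in a major or minor region. Pack dust into free cells by Lemma 1, one bin at a time, skipping bins whose free area is below 1/25. When these cells run out, continue with the cells of new bins.

Let D new bins be used for dust. Theorem 7 paid for every planned bin, so we may assume D > 0. In a fixed plan, all but O(1) bins then have occupied area at least 0.95, and we are done.

In a flexible plan, put π = w(1−w) ≤ 2/9. A major region has area at least 5/9, and a minor region has area at least π − δ. Up to the usual errors, (5) gives s + p + r ≥ 1.4z. As s ≥ 0.51z, the regions have total area at least (π + 0.25)z. At most 1.6z/25 = 0.064z of this is skipped. By (13), the large and medium items have area at least (0.85 − π)z + 3a/4. Adding these areas gives

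$$\mathrm{Opt}-z\ \ge\ \tfrac34a+0.99D-O(1).$$

By Lemma 5 and (12), E₊ ≤ 3a/4 + (Opt − z)/3 + O(1). Hence E₊ + D ≤ 1.4(Opt − z) + O(1), and the cost is at most (8/5)·Opt + O(1). □

The matching lower bound uses adaptive item sizes, a technique from [2, 4]. A related lower bound of 4/3 for one-dimensional packing with estimated sizes is due to Gehnen and Usdenski [9].

**Theorem 9.** *Fix any partition of (0, 1] into finitely many intervals. A deterministic algorithm that is told the number of items in each interval has consistency at least 8/5, even if it is also told the sizes of all small items.*

*Proof.* Choose an open interval I ⊂ (1/3, 1/2) such that I and 1 − I each lie within one interval of the partition. Announce 4k items in I, k items in 1 − I, and no others.

Maintain an interval (x, x′), initially I, and present its midpoint 4k times. If the algorithm opens a new bin for the item, move x′ to the midpoint. Otherwise move x to it. Finally present k items of size 1 − (x+x′)/2. The announcement is correct.

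Let the medium items occupy B ≥ k bins. The first item of each of these bins is incompatible with the large items, so the algorithm uses B + k bins. The other 4k − B ≤ 3k medium items are compatible with the large items, so Opt ≤ k + ⌈B/4⌉. Since B ≥ k,

$$B+k\ \ge\ \tfrac85(k+B/4)\ \ge\ \tfrac85(\mathrm{Opt}-1).$$

As Opt ≥ k is unbounded, the theorem follows. □

## 4 Robustness Analysis

Every prediction is correct for some input, so preprocessing always terminates. A planned bin costs nothing until it receives an item.

**Theorem 10.** *For ρ = 33/20, Mor has robustness at most 5.7. For ρ = 8/5, it has robustness at most 32, with or without the modification of Theorem 8.*

*Proof.* Each class occupies its regions one at a time. We ignore the O(1) partly occupied regions and containers. We also ignore the factor 1 − O(1/H) between items and placeholders, which the slack in the constants absorbs.

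In a fixed plan with ρ = 33/20, every nonempty bin has occupied area at least 0.1768, by Lemma 3(b). The ratio is below 5.66. With ρ = 8/5, pockets and dust lower this area to no less than 1/25.

Now consider a flexible plan. By the 5-grid bound, an optimal bin has load at most 1.25. If ρ = 8/5, every nonempty bin of Mor has load at least 1/25, since placeholders occupy gaps only when w ≥ 1/5. The ratio is at most 31.25.

Let ρ = 33/20. Suppose small items use X minor regions, Match uses Y fresh bins, and rejected items use Y′ fresh bins. Spare bins are taken in the same order for all these purposes, and Y ≤ W + Q on every input. So together these occupy at most max{X, Y} + Y′ bins. The cost of Mor is therefore at most the sum of three terms:

- max{X, Y};
- the number of major regions and dedicated bins used by small items;
- the number of bins outside Match that hold a large item or at least three medium items.

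Suppose X ≥ Y. Group each minor region with the two major regions that its class took before it. These three regions hold load at least 0.68 + w² ≥ 0.72. Every other counted bin or region holds load at least 1/4, and no item is counted twice. The ratio is at most 1.25/0.24 < 5.3.

Suppose X < Y. Put λ = 0.26 + 0.4w. Give weight 1 to large items and critical medium items, and weight 1/3 to other medium items. Give each small item its load divided by λ. Each class uses up load at least λ per major region. For w ≥ 1/5 this was shown in Lemma 6, and for w < 1/5 it follows from Lemma 3(c). Hence the total weight covers the cost.

In an optimal bin, let the *charge* of an item be its area plus 1/100 of its count in the 5-grid bound. The charges sum to at most 1.25. A small item or a noncritical medium item has weight at most its charge divided by λ. At most four other items are present, each with weight 1 and charge at least h² + 0.04 − O(δ). Up to O(δ), the weight of the bin is thus at most

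$$\max\left\{\frac{1.25}{\lambda},\ \ 4+\frac{0.09+2w-w^2}{0.26+0.4w}\right\}\le5.65 .$$

The last step uses λ ≥ 0.26, and w² − 1.34w + 0.339 > 0 on [0, 1/3]. □

## 5 Concluding Remarks

The best consistency of a deterministic square packing algorithm with frequency predictions is 8/5. We have not determined the best robustness at this consistency. It is also open whether the area prediction can be dropped from the (1.65, 5.7) guarantee. Theorem 9 needs a deterministic algorithm and intervals fixed in advance, so randomization, or unrestricted advice of O(log n) bits, may give smaller ratios.

## Appendix (Tables for Lemma 6)

The values Dᵢ are rounded up, and D₁ is evaluated at w = 1/5. Polynomial coefficients are rounded down. Every listed quadratic exceeds 0.001 on [0, 1/3].

| Vertex | S | D₁ | D₂ | D₃ | Lower bound on C − Λ |
|---|---|---|---|---|---|
| e₀ = 1/5 | 23/45 | 0.43 | 0.43 | 0.40 | 2.088w² − w + 0.1337 |
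| e₁ = 1/5 | 32/45 | 0.54 | 0.69 | 0.52 | 1.888w² − 1.2w + 0.1917 |
| e₂ = 1/5 | 4/5 | 0.78 | 0.74 | 0.52 | 2.183w² − 0.7w + 0.0580 |
| e₃ = 1/5 | 11/15 | 0.54 | 0.60 | 0.40 | 1.866w² − 1.2w + 0.2093 |
| e₄ = 1/5 | 3/5 | 0.58 | 0.54 | 0.40 | 2.383w² − 0.7w + 0.0806 |

Table 1: Supply of and demand for regions when ρ = 8/5.

| Vertex | S | Lower bound on λS − Λ |
|---|---|---|
| e₀ = 2/15 | 91/135 | w² − 0.731w + 0.135 |
| e₁ = 2/15 | 109/135 | w² − 0.811w + 0.163 |
| e₂ = 2/15 | 13/15 | 0.9w² − 0.454w + 0.069 |
| e₃ = 2/15 | 37/45 | w² − 0.805w + 0.173 |
| e₄ = 2/15 | 11/15 | 0.9w² − 0.507w + 0.095 |

Table 2: Supply of and demand for major regions when ρ = 33/20.
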